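# Minimax-Optimal Learning on Every Weakly Observable Feedback Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

With general graph feedback, selecting an arm need not reveal its reward. On weakly observable graphs the minimax regret then grows as $T^{2/3}$, but its dependence on the graph has been determined only for special families. We determine it up to a universal constant for every weakly observable graph on $K$ arms, once $T$ exceeds a polynomial threshold. The answer involves the largest mass $d$ and the largest entropy $\lambda$ of a fractional packing supported on an independent set. Against adaptive adversaries, the optimal regret at confidence $1-\delta$ is of order $(\lambda+d\log(d/\delta))^{1/3}T^{2/3}$, and the optimal expected regret is of order $(\lambda+d\log d)^{1/3}T^{2/3}$. In oblivious and stochastic environments, the optimal regret at confidence $1-\delta$ is of order $(\lambda+d\log(1/\delta))^{1/3}T^{2/3}$ for $\delta\lesssim1/\log K$, and we determine the expected regret within a factor $O((\log\log K)^{1/3})$. The fractional domination number, which governs the best previous general upper bound, can be exponentially larger than these parameters. The optimal high-probability bounds can be attained together with polylogarithmic regret in the stochastic setting.

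## 1. Introduction

In online learning, a learner repeatedly selects one of $K$ arms and tries to earn almost as much as the best arm. Bandit feedback reveals only the reward of the selected arm, and full feedback reveals all rewards. A directed feedback graph covers both cases: selecting an arm reveals the rewards of its out-neighbors (Mannor and Shamir, 2011).

Alon et al. (2015) divided the learnable graphs into strongly observable graphs, with regret $\tilde\Theta(\sqrt T)$, and weakly observable graphs, with regret $\tilde\Theta(T^{2/3})$. Kong, Zhou and Li (2022) showed that one algorithm can have $\tilde O(T^{2/3})$ adversarial regret and polylogarithmic stochastic regret on general graphs. Later best-of-both-worlds (BoBW) algorithms match the best general adversarial bound, $O((\delta^*\log K)^{1/3}T^{2/3})$, where $\delta^*$ is the fractional weak domination number.

However, these results do not say what the optimal regret on a given graph is. The bound above is tight for complete bipartite graphs and loose for cycles. The general lower bounds use other parameters, and matching bounds have been found one family at a time (Chen et al., 2021; He and Zhang, 2022; Chen et al., 2024).

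There are two difficulties. First, the right amount of exploration varies within a graph, since arms that are observed in large groups need more observations than arms that are observed alone. Second, a good arm observes its neighbors almost for free. The arms that are expensive to observe therefore depend on the rewards and change over time.

In this paper, we give upper and lower bounds that match on every weakly observable graph. They match for adaptive adversaries, both in expectation and with high probability. They also match for oblivious and stochastic environments with high probability. For the expected regret in the last two settings, a factor $(\log\log K)^{1/3}$ remains. Table 1 compares the bounds.

| | Criterion | Lower bound on $\Phi$ | Upper bound on $\Phi$ |
|---|---|---|---|
| Alon et al. (2015) | oblivious, expected | $\delta_w/\log^2K$ | $\delta_w\log K$ |
| Chen et al. (2021) | oblivious, expected | $\lvert S\rvert/k+\log\lvert S\rvert$ | $\delta^*\log K$ |
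| Kong et al. (2022) | oblivious, BoBW | – | $\lvert D\rvert K^2\log^{3/2}(T/\delta)$ |
| Luo et al. (2023) | adaptive, high probability | – | $\tilde O(\delta_w)$ |
| Tsuchiya and Ito (2024) | pseudo-regret, BoBW | – | $\delta^*\log K$ |
| Ours | adaptive, expected | $\lambda+d\log d$ | the same |
| Ours | adaptive, high probability, BoBW | $\lambda+d\log(d/\delta)$ | the same |
| Ours | oblivious, $\delta\lesssim1/\log K$, BoBW | $\lambda+d\log(1/\delta)$ | the same |
| Ours | oblivious, expected | $\lambda/\log\log K$ | $\lambda$ |

*Table 1. Regret bounds of the form $\Phi^{1/3}T^{2/3}$, without universal constants. Here $\delta_w$ is the weak domination number, $D$ is a dominating set, and $S$ is an independent set of which each arm observes at most $k$ members. The parameters $d$ and $\lambda$ are defined in Section 3.*

## 2. Related Work

For weakly observable graphs, Chen et al. (2021) introduced $\delta^*$ and its dual packing program, and proved lower bounds from $k$-packing independent sets. Our parameters are fractional and entropic versions of that notion. He and Zhang (2022) obtained tight bounds for graphs of bounded degree, and Chen et al. (2024) treated further families. Luo et al. (2023) gave high-probability upper bounds with additional logarithmic factors. Strongly observable graphs, which we do not treat, are studied by Eldowa et al. (2023) and Kocák and Carpentier (2023). The latter also distinguish cheap exploration by good arms from expensive exploration by bad ones.

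The BoBW problem goes back to Bubeck and Slivkins (2012). On general graphs, the bounds of Kong et al. (2022) were improved by Ito et al. (2022), Dann et al. (2023) and Tsuchiya and Ito (2024). Lee and Yoo (2026) study a fast perturbed-leader algorithm for these graphs. Our BoBW step follows the test-and-switch scheme of Bubeck and Slivkins (2012), Auer and Chiang (2016) and Lee et al. (2021).

Our main algorithm builds on Prod (Cesa-Bianchi et al., 2007) and its version with several learning rates (Gaillard et al., 2014). Zimmert and Marinov (2024) use Prod updates without importance weights in bandits. We cover time by dyadic intervals as in Daniely et al. (2015).

Our first lower bound is a standard change of measure, as in Gerchinovitz and Lattimore (2016). Bacchiocchi et al. (2026) showed that adaptive adversaries force a $\sqrt{\log K}$ factor in ordinary bandits by switching off favorable arms. Our adaptive adversary also switches off favorable arms. It does so according to the learner's posterior, which lets us handle an arbitrary packing.

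## 3. Setting

The learner knows the horizon $T$ and a directed graph $G=(V,E)$ on $K$ arms. In round $t$, the environment chooses $r_t\in[0,1]^K$ and the learner simultaneously selects $I_t\in V$. The learner earns $r_t(I_t)$ and observes $r_t(i)$ for $i\in N^{\rm out}(I_t)$.

We assume that $G$ is *weakly observable*. That is, $N^{\rm in}(i)\ne\emptyset$ for all $i$, and there are distinct arms $i,j$ with $(i,i)\notin E$ and $(j,i)\notin E$. The regret is
$$
Reg(T)=\max_{i\in V}Reg_i(T),\qquad Reg_i(T)=\sum_{t=1}^T\big(r_t(i)-r_t(I_t)\big).
$$

An environment is *stochastic* (sto) if the $r_t$ are i.i.d., and *oblivious* (obl) if they are chosen, possibly at random, before play. It is *adaptive* (adp) if $r_t$ may depend on all earlier rounds. For each class $\mathcal C$, let $\mathcal R^{\mathcal C}$ be the minimax value of $\mathbb E[Reg(T)]$. Let $\mathcal R^{\mathcal C}_\delta$ be the infimum of those $R$ for which some learner has $\mathbb P(Reg(T)>R)\le\delta$ in every environment of $\mathcal C$. Both quantities are nondecreasing from sto to obl to adp.

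For $y\in\mathbb R_{\ge0}^V$, write $y(S)=\sum_{i\in S}y_i$ and $|y|=y(V)$. Call $y$ a *packing* if $y(N^{\rm out}(j))\le1$ for all $j\in V$. By observability, this implies $y_i\le1$. A set is *independent* if it spans no edge, including self-loops. Let $\mathcal Y$ be the set of packings with independent support, and define
$$
d=\max_{y\in\mathcal Y}|y|,\qquad \lambda=\max_{y\in\mathcal Y}\sum_i y_i\log\frac e{y_i}.
$$

Concavity gives $1\le d\le\lambda\le d\log(eK/d)\le K$. The number $\delta^*$ is the least $|x|$ over $x\ge0$ with $x(N^{\rm in}(i))\ge1$ for every arm $i$ without a self-loop. Weak duality gives $d\le\delta^*$. Finally, let $b\le K$ be the largest in-degree of an arm without a self-loop, and put $\beta=\log(32b)$.

Throughout, $C$ denotes a universal constant whose value may change. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

## 4. Algorithm

Algorithm 1 takes a parameter $s\ge3$. Set
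$$
L=\log(5KTs),\quad \gamma=\frac{T^{-1/3}}K,\quad B=\sqrt{KL}\,T^{2/3},\quad \theta=\frac1{4K\sqrt{KL}},\quad \eta=\sqrt{\frac{\theta L}T}.
$$
Its regret will be of order $\rho=(\lambda+d\log s)^{1/3}T^{2/3}$.

The algorithm maintains a shrinking active set $A$. An active arm is *watched* if it has an in-neighbor in $A$, and *hidden* otherwise. The hidden arms always form an independent set, and a hidden arm stays hidden until it is deleted. Active arms are not far behind the learner, so each can be selected at the large rate $\theta$ at little cost. This makes watched arms easy to learn.

Decisions are made by a pool of *bettors*. Bettor $k$ has parameters $(n_k,\epsilon_k,o_k)$, stays open for at most $n_k$ rounds, and recommends a distribution $\nu_{t,k}$ over arms. Its *base rate* and initial *wealth* are
$$
a_k=\frac{o_k}{\epsilon_k^2n_k},\qquad u_k=\frac{e^{-o_k}}{\epsilon_k^2n_k}.
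$$
It receives an observation with probability $a_k+u_k$ per round, so wealth buys further exploration. There are three kinds of bettors.

**Block bettors** handle hidden arms. A *block* is an interval $W=\{ln+1,\dots,(l+1)n\}$, where $l\ge0$ is an integer and $n$ is a power of two in $[T^{2/3},T]$. Write $w=n/T$. Let $U_W$ be the hidden set at the start of $W$. If it is nonempty, compute
$$
x_W\in\arg\min_{x\ge0}\Big\{|x|+\frac s{w^2}\sum_{i\in U_W}e^{-x(N^{\rm in}(i))}\Big\},\qquad \epsilon_W=w^{-2/3}\Big(\frac{|x_W|}T\Big)^{1/3}.\tag{1}
$$
For each $i\in U_W$, bettor $(W,i)$ is open during $W$ and recommends $i$. Its parameters are $(n,\epsilon_W,x_W(N^{\rm in}(i)))$.

**The guide** handles watched arms. It is always open, with parameters $(T,((\log s)/T)^{1/3},\log s)$. It keeps weights $v(i)$, initially $1$, and recommends the distribution $h_t$ proportional to $v$ on the watched arms. If no arm is watched, $h_t$ is arbitrary.

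**Guards** handle deleted arms. After arm $i$ is deleted, a bettor with parameters $(T,B/T,L)$ recommends $i$ for the remaining rounds. Its base rate is $\gamma$.

To *probe* a distribution $\nu$, the learner draws $i\sim\nu$, selects a fixed in-neighbor of $i$, and records $r_t(i)$.

> **Algorithm 1.** Start with $A=V$. In each round $t$:
>
> 1. Open and close bettors as above. If $\sum_ku_k>1/8$, *abort* and play arbitrarily from then on.
> 2. Let $q_t$ be the distribution proportional to $\sum_k\epsilon_ku_k(a_k+u_k)\nu_{t,k}$.
> 3. Draw one of the following mutually exclusive options.
>    - (i) For each current block $W$ with $U_W\neq\emptyset$ and each arm $j$, with probability $x_W(j)/(\epsilon_W^2n)$: select $j$, and give $r_t(i)$ to every bettor $(W,i)$ with $i\in N^{\rm out}(j)$.
>    - (ii) For each bettor $k$, with probability $u_k$ for a block bettor and $a_k+u_k$ otherwise: probe $\nu_{t,k}$ and give the result to $k$.
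>    - (iii) With probability $\Gamma_t$, defined as the total probability of (i) and (ii): probe $q_t$.
>    - (iv) For each arm $j$, with probability $\gamma+\theta\mathbf 1\{j\in A\}$: select $j$.
>    - (v) With the remaining probability: select $I_t\sim q_t$.
> 4. If bettor $k$ was given a value $Y$, multiply $u_k$ by $1+\epsilon_kY$. If option (iii) returned $Y$, multiply every $u_k$ by $1-\epsilon_k(a_k+u_k)Y/\Gamma_t$.
> 5. With $p_t$ the overall distribution of $I_t$, set $\hat r_t(i)=r_t(i)\mathbf 1\{i\in N^{\rm out}(I_t)\}/p_t(N^{\rm in}(i))$. For each watched $i$, multiply $v(i)$ by $1+\eta(\hat r_t(i)-\langle h_t,\hat r_t\rangle)$.
> 6. Delete from $A$ every $i$ with $\hat Z_t(i):=\sum_{t'\le t}(\langle q_{t'},\hat r_{t'}\rangle-\hat r_{t'}(i))\ge10B$.

For the BoBW guarantee, we first try to commit to one arm while monitoring its lead. Let $D$ be a set whose out-neighborhoods cover $V$.

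> **Algorithm 2.** Let $L'=\log(12K\log_2(2T)/\delta)$ and $m_0=\infty$. Epoch $m=0,1,\dots$ has $n_m=2^m\lceil|D|L'\rceil$ rounds. Put $m'=\min\{m,m_0\}$, $\gamma_m=2^{m'-m}$ and $g_m=3\cdot2^{-m'/2}$.
>
> 1. In each round, with probability $\gamma_m$ explore by selecting uniformly from $D$. Otherwise select the candidate $\hat\imath$. Let $\hat R(i)$ be the sum of $\hat r(i)$, defined as above, over the $t$ elapsed rounds of the epoch.
> 2. If $m_0=\infty$ and some arm leads all others in $\hat R$ by at least $16g_mn_m$ at the end of the epoch, call that arm $\hat\imath$ and set $m_0=m$.
> 3. Switch permanently to Algorithm 1 once at least $\rho$ rounds have been spent exploring, or once $m>m_0$ and $\hat R(\hat\imath)-\hat R(i)<g_m(14t-2n_m)$ for some $i\ne\hat\imath$.

## 5. Theoretical Guarantees and Discussions

**Theorem 5.1 (Main).** *Let $G$ be any weakly observable graph, let $0<\delta\le1/100$, and let $T\ge C(K\log(KT/\delta))^5$ for a sufficiently large universal $C$.*

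*(a) In adaptive environments,*
$$
\mathcal R^{\rm adp}_\delta\asymp\Big(\lambda+d\log\frac d\delta\Big)^{1/3}T^{2/3},\qquad \mathcal R^{\rm adp}\asymp(\lambda+d\log d)^{1/3}T^{2/3}.
$$

*(b) If also $\delta\le1/\beta$, which holds whenever $\delta\le1/\log(32K)$, then*
$$
\mathcal R^{\rm sto}_\delta\asymp\mathcal R^{\rm obl}_\delta\asymp\Big(\lambda+d\log\frac1\delta\Big)^{1/3}T^{2/3}.
$$

*(c) In expectation,*
$$
\big(d+(\lambda-d\log\beta)_+\big)^{1/3}T^{2/3}\lesssim\mathcal R^{\rm sto}\le\mathcal R^{\rm obl}\lesssim\lambda^{1/3}T^{2/3}.
$$

In a stochastic environment with a unique best arm, let $\Delta_i$ be the gap in mean reward of arm $i$, and let $\Delta$ be the smallest positive gap.

**Theorem 5.2 (Both worlds).** *Under the assumptions of Theorem 5.1, run Algorithm 2 with $s=21d/\delta$. In every adaptive environment, $Reg(T)\lesssim\mathcal R^{\rm adp}_\delta$ with probability at least $1-\delta$. In every stochastic environment with a unique best arm, with probability at least $1-\delta$,*
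$$
\sum_{t=1}^T\Delta_{I_t}\lesssim\frac{|D|\log T}{\Delta^2}\log\frac{K\log T}\delta .
$$
*With $s=21/\delta$ and $\delta\le1/\beta$, the same statements hold with oblivious environments and $\mathcal R^{\rm obl}_\delta$ in place of adaptive ones and $\mathcal R^{\rm adp}_\delta$.*

### 5.1 Discussions

Since $\lambda+d\log d\le\delta^*\log(eK)$, our bound on the expected regret is never of larger order than the best previous general bound, even against adaptive adversaries.

It can be much smaller. Take $m\ge2$ disjoint loopless cliques of size $m$. For each transversal, add an arm that observes itself and that transversal. Every independent set lies in a transversal, so $d=1$ and $\lambda=\log(em)$. Each arm observes at most $m$ of the $m^2$ loopless arms, so $\delta^*\ge m$. Hence $\mathcal R^{\rm obl}\le\mathcal R^{\rm adp}\asymp(\log m)^{1/3}T^{2/3}$. In particular, no general lower bound of order $(\delta^*)^{1/3}T^{2/3}$ is possible.

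The two sides of (c) differ by at most a factor of order $(\log\beta)^{1/3}$. They match when $b$ is bounded, when $\lambda\lesssim d$, and when $\lambda\ge2d\log\beta$. Here are two examples.

- For $m\ge2$ disjoint loopless cliques, each of size at least two, $d=\lambda=m$. Thus $\mathcal R^{\rm obl}\asymp m^{1/3}T^{2/3}$, which removes the dependence on clique sizes from the bound of He and Zhang (2022). Adaptive adversaries raise this to $(m\log m)^{1/3}T^{2/3}$.
- For an undirected $r$-regular bipartite graph with $K\ge4$, such as a hypercube, summing the packing constraints gives $d\le K/r$. Hence $\lambda\le(K/r)\log(er)$. Weight $1/r$ on one side attains half of both bounds. Since $\beta=\log(32r)$, we get $\mathcal R^{\rm obl}\asymp(K\log(er)/r)^{1/3}T^{2/3}$.

Theorem 5.2 gives the high-probability adversarial guarantee that Kong et al. (2022) asked for, at the optimal rate for each graph. We do not claim that its gap-dependent bound is optimal.

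## 6. Proof of Theorems 5.1 and 5.2

Until the end of Section 6.1, the environment is adaptive and $T\ge C(KL)^5$. We write $\mathbb E_t$ for expectation given the earlier rounds and $r_t$. All processes are frozen if the algorithm aborts. Ville's inequality and the concentration bound that we use are stated in Section 6.4.

We first relate program (1) to the graph parameters.

**Lemma 6.1.** *For a block with $U_W\ne\emptyset$, put $o_i=x_W(N^{\rm in}(i))$ and $y_i=(s/w^2)e^{-o_i}\mathbf 1\{i\in U_W\}$. Then $y\in\mathcal Y$ and*
$$
|y|\le|x_W|\le\lambda+d\log(s/w^2).
$$

*Proof.* The objective is continuous and coercive, so a minimizer exists. Its partial derivative in coordinate $j$ at $x_W$ is $1-y(N^{\rm out}(j))$. This is nonnegative, and it is zero when $x_W(j)>0$. Thus $y$ is a packing on the independent set $U_W$, and
$$
|x_W|=\sum_jx_W(j)\,y(N^{\rm out}(j))=\sum_iy_io_i=\sum_iy_i\log\frac{s}{w^2y_i}.
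$$
Each logarithm is at least $1$. The upper bound follows from the definitions of $d$ and $\lambda$. ∎

Put $c_w=(w(1+2\log(1/w)))^{1/3}$. Summing over the block lengths, we have $\sum_wc_w\le C$ and $\sum_ww\le2$. There are at most $2/w$ blocks of each length. Lemma 6.1 gives
$$
\epsilon_Wn\le c_w\rho,\qquad \frac{|x_W|}{\epsilon_W^2n}=\frac{\epsilon_Wn}{T}\le\frac{c_w\rho}T.\tag{2}
$$

Let $S_t$ be the total wealth in step 1 of round $t$. The guide's base rate and $K\gamma$ are each at most $\rho/T$, so
$$
\Gamma_t\le S_t+C\rho/T.\tag{3}
$$

Since $\rho/T\le(KL/T)^{1/3}$, we have $\Gamma_t\le1/4$ before an abort. Also $K\gamma+K\theta\le1/2$, so the probabilities in step 3 are valid. Finally, $|x_W|\le KL$ gives $\epsilon_W\le T^{-1/9}(KL)^{1/3}\le1/2$. The guide and the guards also have $\epsilon_k\le1/2$.

The next lemma is the basis of the upper bound. Say that bettor $k$ *fails at level $z$* if, on some initial segment of its lifetime,
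$$
\sum_t\langle\nu_{t,k}-q_t,r_t\rangle>(6+z)\epsilon_kn_k.
$$

**Lemma 6.2.** *Given the history at its opening, bettor $k$ fails at level $z\ge1$ with probability at most $e^{-zo_k}$. Moreover, step 4 leaves the total wealth unchanged in conditional expectation.*

*Proof.* Drop the index $k$. Write the update as $u'=u(1+X)$, and put $\phi_t=\langle\nu_t-q_t,r_t\rangle$. The bettor is given a value with probability exactly $a+u\le\Gamma_t$. Hence
$$
|X|\le\epsilon\le\tfrac12,\qquad\mathbb E_tX=\epsilon(a+u)\phi_t,\qquad\mathbb E_tX^2\le2\epsilon^2(a+u).
$$
The expected change in total wealth is $\sum_k\epsilon_ku_k(a_k+u_k)\langle\nu_{t,k}-q_t,r_t\rangle$. This is zero by the choice of $q_t$.

For $|X|\le1/2$ we have $(1+X)^{-1}\le1-X+2X^2$. Therefore
$$
\mathbb E_t\Big[1+\frac a{u'}\Big]\le1+\frac au\big(1-\epsilon(a+u)\phi_t+4\epsilon^2(a+u)\big)=\Big(1+\frac au\Big)\big(1-\epsilon a\phi_t+4\epsilon^2a\big).
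$$
It follows that $(1+a/u)\exp\big(\sum_t(\epsilon a\phi_t-4\epsilon^2a)\big)$ is a nonnegative supermartingale. Its initial value is $1+oe^o\le e^{2o}$.

By Ville's inequality, it stays below $e^{(2+z)o}$ with probability at least $1-e^{-zo}$. Since $\epsilon^2an=o$, on that event every partial sum satisfies $\sum_t\phi_t\le(6+z)o/(\epsilon a)=(6+z)\epsilon n$. ∎

### 6.1 Regret Analysis of Algorithm 1

We first bound the exploration that wealth pays for.

**Lemma 6.3.** *For a universal $C_1$, we have $\mathbb E[S_t]\le C_1\rho/(sT)$ for all $t$. For all $x>0$, we have $\mathbb P(\max_tS_t>x)\le C_1\rho/(sTx)$.*

*Proof.* By Lemma 6.1 and (2), the bettors of one block start with total wealth
$$
\frac{w^2}s\cdot\frac{|y|}{\epsilon_W^2n}\le\frac{w^2c_w\rho}{sT}.
$$
The guide starts with at most $\rho/(sT)$, and so do all guards together. The wealth issued over the whole run is therefore always at most $C_1\rho/(sT)$.

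Add to $S_t$ the part of this amount that has not yet been issued. Closing a bettor only removes wealth, so by Lemma 6.2 the sum is a nonnegative supermartingale. It starts at $C_1\rho/(sT)$, and both claims follow. ∎

Next we control the auxiliary estimates. Let $Z_t(i)=\sum_{t'\le t}(\langle q_{t'},r_{t'}\rangle-r_{t'}(i))$.

**Lemma 6.4.** *With probability at least $1-1/(sT)$, the following hold for all $t$ and $i$:*

1. *$|\hat Z_t(i)-Z_t(i)|\le3B$.*
2. *If $i$ is watched in round $t$, then $\sum_{t'\le t}(r_{t'}(i)-\langle h_{t'},r_{t'}\rangle)\le12T^{2/3}$.*
3. *No guard fails at level $1$.*
4. *$\sum_{t'\le t}(\langle p_{t'},r_{t'}\rangle-r_{t'}(I_{t'}))\le3\sqrt{TL}$.*

*Proof.* Every arm is observed with probability at least $\gamma$. By Jensen's inequality and the nonnegativity of $\hat r_t$, the increments of $\hat Z(i)$ have second moment at most $2/\gamma$. Their absolute value is at most $1/\gamma$. Lemma 6.10 with $\chi=1/\gamma$ gives item 1, and with $\chi=1$ it gives item 4. Item 3 follows from Lemma 6.2.

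For item 2, note that an arm watched in round $t$ was watched in all earlier rounds. Step 5 preserves the total weight of the watched arms, so $v(i)\le K$.

Watched arms are observed with probability at least $\theta$. Thus $X=\eta(\hat r_t(i)-\langle h_t,\hat r_t\rangle)$ satisfies $|X|\le\eta/\theta\le1/2$ and $\mathbb E_tX^2\le2\eta^2/\theta$. Using $(1+X)^{-1}\le1-X+2X^2$ again, the process
$$
v(i)^{-1}\exp\Big(\sum_{t'\le t}\big[\eta(r_{t'}(i)-\langle h_{t'},r_{t'}\rangle)-4\eta^2/\theta\big]\Big)
$$
is a supermartingale while $i$ is watched. Except with probability $e^{-L}$, the sum in item 2 is therefore at most
$$
\frac{L+\log K}\eta+\frac{4\eta T}\theta\le12\sqrt T(KL)^{3/4}\le12T^{2/3}.
$$
The total failure probability is at most $(2K+K+K+1)e^{-L}\le1/(sT)$. ∎

**Proposition 6.5.** *For each fixed arm $i$, we have $\mathbb P(Reg_i(T)>C\rho)\le7/s$ and $\mathbb E[Reg_i(T)]\le C\rho$. Moreover, $\mathbb P(Reg(T)>C\rho)\le7d/s$. If $s\ge d$, then $\mathbb E[Reg(T)]\le C\rho$.*

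*Proof.* Work on the event of Lemma 6.4, and suppose that there is no abort. Decompose
$$
Reg_i(T)=-Z_T(i)+\sum_t\langle q_t-p_t,r_t\rangle+\sum_t\big(\langle p_t,r_t\rangle-r_t(I_t)\big).
$$
The last sum is at most $3\sqrt{TL}\le\rho$.

**Bound the exploration cost.** Let $t_j$ be the last round in which $j$ is active. Since $\hat Z_{t_j-1}(j)<10B$, we have $Z_{t_j}(j)\le13B+1\le14B$. Using (3) and $K\theta B=T^{2/3}/4$,
$$
\sum_t\langle q_t-p_t,r_t\rangle\le\sum_t(2\Gamma_t+K\gamma)+\theta\sum_jZ_{t_j}(j)\le2\sum_tS_t+C\rho.
$$

**Bound $-Z_T(i)$ for a deleted arm.** At deletion, $Z_t(i)\ge7B$. Its guard ensures that $Z(i)$ falls by at most $7B$ afterwards. Hence $-Z_T(i)\le0$.

**Bound $-Z_T(i)$ for an arm that is never deleted.** Suppose that neither the guide nor any block bettor of $i$ fails at level $z\ge1$. The arm is watched up to some round $t_1\ge0$ and hidden afterwards. The first period contributes at most $12T^{2/3}+(6+z)\rho$.

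After $t_1$, skip fewer than $2T^{2/3}$ rounds to reach the start of a block. Then repeatedly take the longest block starting at the current round. The lengths strictly increase until they reach the maximum, which exceeds $T/2$. Thus each length is used at most twice.

Arm $i$ belongs to $U_W$ for each of these blocks. By (2), the second period contributes at most $2T^{2/3}+2(6+z)\rho\sum_wc_w$. In all cases,
$$
Reg_i(T)\le Cz\rho+2\sum_tS_t.\tag{4}
$$

**Bound the failure probabilities.** By Lemmas 6.1 and 6.2, bettor $(W,i)$ fails at level $z$ with conditional probability at most $(w^2y_i/s)^z\le w^2s^{-z}y_i$. Here $y_i\le1$ and $|y|\le d$. The guide fails with probability at most $s^{-z}$.

Summing over blocks, the assumption behind (4) is violated with probability at most $5s^{-z}$ for a fixed arm. It is violated for some arm with probability at most $5ds^{-z}$.

Take $z=1$ and apply Lemma 6.3 with $x=C_1\rho/T\le1/8$, which also excludes an abort. This gives both probability bounds.

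For the expectations, an abort has probability at most $8C_1\rho/(sT)$, and Lemma 6.4 fails with probability at most $1/(sT)$. These events contribute $O(\rho)$. Outside them, use (4) and $\sum_t\mathbb E[S_t]\le C_1\rho$. The tails $5s^{-z}$ and, for $s\ge d$, $5ds^{-z}$ have integral at most $5$ over $z\ge1$. ∎

Taking $s=7d/\delta$ and $s=3d$ proves the upper bounds in Theorem 5.1(a). In an oblivious environment, condition on the rewards, so that the best arm is fixed. Then $s=7/\delta$ and $s=3$ give the upper bounds in (b) and (c).

### 6.2 Lower Bounds

Call a packing $y$ with support $U\ne\emptyset$ *anchored* if there is an arm $j_0\notin U$ such that no arm of $U\cup\{j_0\}$ observes an arm of $U$. Such a packing lies in $\mathcal Y$, so $|y|\le d$.

**Lemma 6.6.** *Let $f:[0,1]\to[0,\infty)$ satisfy $f(0)=0$. For every nonzero $y'\in\mathcal Y$, there is an anchored packing $y$ with $\sum_if(y_i)\ge\frac12\sum_if(y'_i)$.*

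*Proof.* If the support of $y'$ has at least two arms, remove one that minimizes $f(y'_i)$ and call it $j_0$. Otherwise, weak observability gives distinct $i,j_0$ with $(i,i),(j_0,i)\notin E$. Move the single weight to $i$. ∎

Fix a learner, an anchored packing $y$, and a number $F\ge1$. Put $\epsilon=(10^{-4}F/T)^{1/3}$. All our choices have $F\le K\log(eK/\delta)$, so $\epsilon\le1/8$.

In the stochastic environment $\mathbb P_0$, arm $j_0$ pays $1/2$, the arms of $U$ pay independent $\mathrm{Ber}(1/2-\epsilon)$ rewards, and all other arms pay $0$. For $i\in U$, environment $\mathbb P_i$ raises the mean of arm $i$ to $1/2+\epsilon$.

A *query* is a round with $I_t\notin U\cup\{j_0\}$. Only queries reveal rewards in $U$. Let $\mathcal F_t$ be generated by the learner's random seed and its observations in the first $t$ rounds. Then $I_{t+1}$ is $\mathcal F_t$-measurable. Hence the largest $t\le T$ for which the first $t$ rounds contain at most $\epsilon T$ queries is a stopping time $\tau$. Define
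$$
\mathcal E=\{\tau=T\}\cap\{I_t\in U\text{ in at most }T/4\text{ rounds}\}\in\mathcal F_\tau .
$$

Let $M_t(i)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on $\mathcal F_t$, and let $N_t(i)$ count the observations of arm $i$. One observation multiplies $M(i)$ by at most $2$. The KL divergence between the two Bernoulli laws, in either order, is $\kappa=2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le9\epsilon^2$. For any stopping times $\sigma_i\le\tau$, the packing constraints give
$$
-\sum_{i\in U}y_i\,\mathbb E_0\log M_{\sigma_i}(i)=\kappa\sum_{i\in U}y_i\,\mathbb E_0N_{\sigma_i}(i)\le\kappa\epsilon T\le\frac F{1000}.\tag{5}
$$

Say that the learner is *fooled* if $\mathcal E$ occurs while some arm has mean reward $1/2+\epsilon$ in all $T$ rounds. **In Lemmas 6.7–6.9, assume that $\mathbb P_0(\mathcal E)\ge3/4$.**

**Lemma 6.7.** *If $F=|y|\log(1/\delta)$, then $\mathbb P_i(\mathcal E)\ge2\delta$ for some $i\in U$.*

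*Proof.* By (5), for some $i$ the KL divergence from $\mathbb P_0$ to $\mathbb P_i$ on $\mathcal F_\tau$ is at most $\log(1/\delta)/1000$. Data processing gives
$$
\tfrac34\log\frac1{\mathbb P_i(\mathcal E)}\le\frac{\log(1/\delta)}{1000}+\log2.
$$
Thus $\mathbb P_i(\mathcal E)\ge2^{-4/3}\delta^{1/750}\ge2\delta$. ∎

The next lemma produces the entropy term. Its main step shows that adaptive queries cannot concentrate the posterior inside one out-neighborhood.

**Lemma 6.8.** *Suppose that $\ell_i:=\log(1/(\beta y_i))\ge16$ for all $i\in U$, and that $F=\sum_iy_i\ell_i\ge1$. Then $\mathbb P_i(\mathcal E)\ge1/2$ for some $i\in U$.*

*Proof.* We define stopping times $\sigma_i$ recursively in time. Put
$$
\bar M_t(i)=M_{t\wedge\sigma_i}(i),\qquad Q_t(j)=\prod_{i\in U\cap N^{\rm out}(j)}\big(1+\beta y_i\bar M_t(i)\big).
$$
Let $\sigma_i$ be the first $t$ at which one of the following holds:

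- (A) $M_t(i)\ge e^{\ell_i/2}$;
- (B) $Q_t(j)\ge e^{2\beta}$ for some $j\in N^{\rm in}(i)$;
- (C) $t=\tau$.

Write $\mathcal A_i$ and $\mathcal B_i$ for the events that (A) and (B), respectively, hold at $\sigma_i$. We always have $\bar M_t(i)\le2e^{\ell_i/2}$, so $\beta y_i\bar M_t(i)\le1$. Define the probability weights $\omega_i=y_i\ell_i/F$.

**Bound $\mathbb P_i(\mathcal B_i)$.** Given $\mathcal F_{t-1}$, the increments of the different processes $\bar M(i')$ are independent. Under $\mathbb P_i$ they have mean zero for $i'\ne i$.

So $Q_t(j)$ with its $i$-th factor removed is a $\mathbb P_i$-martingale. It starts at most at $e^\beta$, because $y$ is a packing. The removed factor is at most $2$. Ville's inequality and a union bound over $N^{\rm in}(i)$ give $\mathbb P_i(\mathcal B_i)\le2be^{-\beta}=1/16$.

**Bound $\mathbb P_i(\mathcal A_i)$ on average.** A change of measure in each round gives
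$$
\sum_iy_i\,\mathbb E_iN_{\sigma_i}(i)=\mathbb E_0\sum_{t\le\tau}\ \sum_{i\in U\cap N^{\rm out}(I_t)}y_i\bar M_{t-1}(i)\mathbf 1\{\sigma_i\ge t\}.
$$
If the inner sum is nonzero, then round $t$ is a query and $Q_{t-1}(I_t)<e^{2\beta}$. Since $\log(1+x)\ge x/2$ on $[0,1]$, the inner sum is then at most $4$. The whole expression is therefore at most $4\epsilon T$.

On the other hand, $x\log x\ge-1/e$ gives
$$
\kappa\,\mathbb E_iN_{\sigma_i}(i)=\mathbb E_0\big[\bar M_T(i)\log\bar M_T(i)\big]\ge\frac{\ell_i}2\mathbb P_i(\mathcal A_i)-\frac1e.
$$
Using $|y|\le F/16$, we obtain
$$
\sum_i\omega_i\mathbb P_i(\mathcal A_i)\le\frac2F\Big(36\epsilon^3T+\frac{|y|}e\Big)\le\frac1{16}.
$$

**Compare the mixture with $\mathbb P_0$.** Let $\bar M=\sum_i\omega_i\bar M_T(i)$. Under $\mathbb P_0$, products of two distinct processes $\bar M(i)$ are martingales. The variables $\bar M_T(i)$ are therefore uncorrelated, with mean $1$. Hence
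$$
\mathrm{Var}_0(\bar M)\le\sum_i2\omega_i^2e^{\ell_i/2}=\sum_i\omega_i\frac{2\ell_ie^{-\ell_i/2}}{\beta F}\le\frac{32e^{-8}}{\log32}\le\frac1{256}.
$$
Outside $\mathcal A_i\cup\mathcal B_i$ we have $\sigma_i=\tau$. It follows that $\mathbb P_i(\mathcal E)\ge\mathbb E_0[\bar M_T(i)\mathbf 1_{\mathcal E}]-\mathbb P_i(\mathcal A_i\cup\mathcal B_i)$. Averaging gives
$$
\sum_i\omega_i\mathbb P_i(\mathcal E)\ge\frac34-\frac1{16}-\frac18>\frac12.\qquad∎
$$

An adaptive adversary can hide many good arms without changing the law of the learner's observations at all.

**Lemma 6.9.** *Suppose that $F=\sum_iy_i\log(d/(\delta y_i))\ge256d$. There is an adaptive environment in which the learner is fooled with probability at least $2\delta$. In it, $\mathbb E[r_t(i)\mid\mathcal F_{t-1}]=1/2-\epsilon$ for all $t$ and all $i\in U$.*

*Proof.* Draw independent secret bits $\xi_i\sim\mathrm{Ber}(1/32)$ for $i\in U$. Compute $M_t(i)$ from the observations as before. Call arm $i$ *live* until the first time $\sigma_i$ at which $M_t(i)\ge8$, and put $\pi_t(i)=M_{t\wedge\sigma_i}(i)/32\le1/2$.

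Arms outside $U$ pay as in $\mathbb P_0$. In round $t$, the arms of $U$ pay independent Bernoulli rewards with means
$$
\mu_t(i)=\begin{cases}\frac12+\epsilon,&i\text{ live},\ \xi_i=1,\\[2pt] \frac12-\epsilon-2\epsilon\frac{\pi_{t-1}(i)}{1-\pi_{t-1}(i)},&i\text{ live},\ \xi_i=0,\\[2pt] \frac12-\epsilon,&i\text{ not live}.\end{cases}
$$

We claim that, given $\mathcal F_t$, the bits are independent with means $\pi_t(i)$. Suppose this holds at $t-1$. Then, given $\mathcal F_{t-1}$, the pairs $(\xi_i,r_t(i))$ are independent and each $r_t(i)$ has mean exactly $1/2-\epsilon$. If a live arm is observed, Bayes' rule multiplies its posterior by the one-step factor of $M(i)$. The other posteriors do not change. This proves the claim. It also shows that the law of this environment on $\mathcal F_T$ is $\mathbb P_0$.

Let $U'$ be the set of arms still live at time $\tau$. Put
$$
f_i=y_i\log\frac d{\delta y_i},\qquad\Sigma=\sum_{i\in U'}\pi_\tau(i),\qquad J=\sum_{i\in U}y_i\log\frac1{\pi_\tau(i)}\ge0.
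$$
Applying $\log x\le x$ to $x=d\pi_\tau(i)/(\delta y_i)$ gives
$$
\sum_{i\in U'}f_i\le J+\frac{d\Sigma}\delta.\tag{6}
$$

By Ville's inequality, $\mathbb P_0(i\notin U')\le1/8$. By Markov's inequality, the left side of (6) is then at least $F/2$ with probability at least $3/4$. By (5), $\mathbb E_0J\le d\log32+F/1000\le F/32$, so $J\le F/4$ with probability at least $7/8$.

These two events and $\mathcal E$ hold together with probability at least $3/8$. When they do, $\tau=T$ and (6) gives $\Sigma\ge\delta F/(4d)\ge64\delta$.

Given such a history, some arm of $U'$ has $\xi_i=1$ with probability at least $1-e^{-64\delta}\ge32\delta$. That arm has mean $1/2+\epsilon$ throughout. So the learner is fooled with probability at least $12\delta$. ∎

**From fooling to regret.** In any of these environments, let $\mu_t$ be the vector of means in round $t$, given the past and any secret bits. Put
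$$
\overline{Reg}=\sum_t\big(\tfrac12-\mu_t(I_t)\big)+\max_{i\in V}\sum_t\big(\mu_t(i)-\tfrac12\big).\tag{7}
$$

Under $\mathbb P_0$ this is nonnegative, and it is at least $\epsilon T/4$ outside $\mathcal E$. When the learner is fooled, it is at least $3\epsilon T/4$. So, whether or not $\mathbb P_0(\mathcal E)\ge3/4$, each lemma yields an environment with $\mathbb P(\overline{Reg}\ge\epsilon T/4)\ge2\delta$.

Apply Lemma 6.10 to $r_t(I_t)-r_t(i)$ for every $i$, conditioning also on the learner's seed and the secret bits. With probability at least $1-\delta/2$,
$$
Reg(T)\ge\overline{Reg}-3\sqrt{T\log(2K/\delta)}.
$$
By the assumption on $T$, the subtracted term is at most $\epsilon T/8$. Thus the regret is at least $\epsilon T/8\asymp F^{1/3}T^{2/3}$ with probability greater than $\delta$.

For the expected regret, take $\delta=1/100$. In a stochastic environment $\overline{Reg}\ge0$, so $\mathbb E[\overline{Reg}]\gtrsim\epsilon T$. In the environment of Lemma 6.9, the first term of (7) has nonnegative expectation. The second is nonnegative because of arm $j_0$, and it equals $\epsilon T$ when the learner is fooled. Again $\mathbb E[\overline{Reg}]\gtrsim\epsilon T$. Lemma 6.10 then gives
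$$
\mathbb E[Reg(T)]\ge\mathbb E[\overline{Reg}]-3\sqrt{T\log(KT)}-2\gtrsim F^{1/3}T^{2/3}.
$$

**Choose the packings.** We apply Lemma 6.6 three times.

1. Take $f(x)=x$ and a packing attaining $d$. Lemma 6.7 applies with $F\ge\frac12d\log(1/\delta)$.

2. Take $f(x)=x\log(1/(\beta x))$ when this logarithm is at least $16$, and $f(x)=0$ otherwise. Then $x\log(e/x)\le f(x)+x(17+\log\beta)$. Start from a packing attaining $\lambda$, anchor it, and discard the coordinates where $f$ vanishes. This gives $F\ge\frac12(\lambda-d\log\beta-17d)$. If $F\ge1$, Lemma 6.8 applies. Otherwise $\lambda-d\log\beta\le19d$, and item 1 is enough.

3. Take $f(x)=x\log(d/(\delta x))$. The better of the packings attaining $\lambda$ and $d$ gives $F\ge\frac12\max\{\lambda,d\log(d/\delta)\}$. If $F\ge256d$, Lemma 6.9 applies. Otherwise item 1 is again enough.

Item 3 proves the lower bounds in (a). Items 1 and 2 give
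$$
\mathcal R^{\rm sto}_\delta\gtrsim\big((\lambda-d\log\beta)_++d\log(1/\delta)\big)^{1/3}T^{2/3}.
$$
For $\delta\le1/\beta$, the quantity in parentheses is at least $\max\{\lambda,d\log(1/\delta)\}$, which proves (b). The versions of items 1 and 2 for the expected regret prove (c). This completes the proof of Theorem 5.1. ∎

### 6.3 Regret Analysis of Algorithm 2

In epoch $m$, every arm is observed with probability at least $\gamma_m/|D|$, and $\gamma_mn_m=n_{m'}\ge|D|L'$. Apply Lemma 6.10 to the reward estimates with $\chi=|D|/\gamma_m$. Apply it also to the exploration indicators divided by $\gamma_m$, with $\chi=1/\gamma_m$. With probability at least $1-\delta/3$, the following hold in all epochs:

- Every $\hat R(i)$ stays within $g_mn_m$ of its target.
- The epoch has at most $4n_{m'}$ exploration rounds.

The target is the sum of rewards in the adversarial analysis, and the sum of means in the stochastic analysis. Let $N\le\rho+1$ be the number of exploration rounds before the switch, or before the horizon if there is no switch. Proposition 6.5 applies after the switch, by padding the remaining rewards with zeros to length $T$.

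**Adversarial setting.** If no candidate is chosen, the regret before the switch is at most $N$. Otherwise put $g=g_{m_0}$, and fix $i\ne\hat\imath$.

In epoch $m_0$, and in every later epoch $m$ completed without a switch, arm $\hat\imath$ gains at least $10gn_m$ over $i$. In a final epoch $m>m_0$, it loses at most $4gn_m+1=8gn_{m-1}+1$. Its total lead from epoch $m_0$ onward is therefore at least $-1$.

All earlier rounds are exploration rounds, and so are all rounds with $I_t\ne\hat\imath$. Hence the regret before the switch is at most $2N+1\lesssim\rho$. After the switch, it is $O(\rho)$ with probability at least $1-\delta/3$. In the oblivious case, we apply Proposition 6.5 to the fixed best arm. By Theorem 5.1, $\rho$ has the claimed minimax order.

**Stochastic setting.** Let $m_1$ be the least $m$ with $54\cdot2^{-m/2}\le\Delta$. Unless the procedure ends earlier, a candidate is chosen by the end of epoch $m_1$. Any chosen candidate is the best arm, with $\Delta\ge14g_{m_0}$. The test on its lead is therefore never triggered.

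The pseudo-regret before the switch is at most
$$
N\le4n_{m_1}\log_2(2T)\lesssim\frac{|D|L'\log T}{\Delta^2}.
$$
A switch can occur only when $N\ge\rho$. By Proposition 6.5 and Lemma 6.10, the later pseudo-regret is then at most $C\rho+3\sqrt{T\log(3/\delta)}\lesssim N$, except with probability $2\delta/3$. This proves Theorem 5.2. ∎

### 6.4 Technical Lemma

Ville's inequality states that a nonnegative supermartingale $(M_t)$ satisfies $\mathbb P(\sup_tM_t\ge x)\le\mathbb E[M_0]/x$ for all $x>0$. It gives the following standard bound.

**Lemma 6.10.** *Let $X_1,\dots,X_n$ be adapted to a filtration, and let $\mathbb E_t$ denote conditional expectation before step $t$. Suppose that $|X_t|\le\chi$, $\mathbb E_tX_t^2\le2\chi$, and $n\ge\chi\ell>0$. With probability at least $1-e^{-\ell}$, for all $t\le n$,*
$$
\sum_{t'\le t}(X_{t'}-\mathbb E_{t'}X_{t'})\le3\sqrt{n\chi\ell}.
$$
*The same holds for $-X_t$.*

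*Proof.* Put $\zeta=\sqrt{\ell/(n\chi)}\le1/\chi$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$
\exp\Big(\sum_{t'\le t}\big[\zeta(X_{t'}-\mathbb E_{t'}X_{t'})-2\zeta^2\chi\big]\Big)
$$
is a supermartingale. By Ville's inequality, with the stated probability the partial sums are at most $\ell/\zeta+2\zeta\chi n=3\sqrt{n\chi\ell}$. ∎

## 7. Conclusion

We have shown that the mass and entropy of fractional packings on independent sets determine the difficulty of learning with a weakly observable graph. They give the minimax regret up to universal constants against adaptive adversaries, and with high probability in oblivious and stochastic environments. The optimal high-probability rates are compatible with polylogarithmic stochastic regret.

Two questions remain. For the expected regret against oblivious adversaries, we have not closed the last factor $(\log\log K)^{1/3}$ on graphs with large in-degrees. Our characterization also requires a horizon of order about $K^5$. At shorter horizons the cost of learning the watched arms can dominate, so a constant-factor characterization there would have to cover strongly observable graphs as well.

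## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
- S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- H. Chen, Z. Huang, S. Li, C. Zhang. Understanding bandits with graph feedback. NeurIPS, 2021.
- H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. ICML, 2024.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
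- C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. NeurIPS, 2023.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
- S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
- Y. He, C. Zhang. Improved algorithms for bandit with graph feedback via regret decomposition. arXiv:2205.15076, 2022.
- S. Ito, T. Tsuchiya, J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. NeurIPS, 2022.
- T. Kocák, A. Carpentier. Online learning with feedback graphs: The true shape of regret. ICML, 2023.
- F. Kong, Y. Zhou, S. Li. Simultaneously learning stochastic and adversarial bandits with general graph feedback. ICML, 2022.
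- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
- J. Lee, H. Yoo. Nearly linear-time follow-the-perturbed-leader for weakly observable graph bandits. arXiv:2611.04307, 2026.
- H. Luo, H. Tong, M. Zhang, Y. Zhang. Improved high-probability regret for adversarial bandits with time-varying feedback graphs. ALT, 2023.
- S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.
- T. Tsuchiya, S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. NeurIPS, 2024.
- J. Zimmert, T. V. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.
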